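# The size and number of subproblems in combination techniques for optimal control problems constrained by random PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combination technique of Nobile and Vanzan approximates the optimal control of a random PDE by a linear combination of the solutions of smaller problems, each discretized by a quadrature formula with positive weights. We determine how small these problems can be. We treat linear-quadratic elliptic problems without control constraints, whose coefficient depends on a fixed number $N$ of uniform random variables and is holomorphic in a fixed polyellipse. With $n$ subproblems of at most $m$ scenarios each, the best worst-case error lies between $e^{-C\Lambda}$ and $Ce^{-c\Lambda}$, where $\Lambda=m^{1/N}\min\{m,1+\log_2 n\}$. Hence accuracy $\varepsilon$ is attainable with order $(\log 1/\varepsilon)^{N/(N+1)}$ scenarios per subproblem, and with no smaller order, however many subproblems are solved. The upper bound comes from an explicit rule. The lower bound holds for all nodes, positive weights and combination coefficients on a single problem, which has an affine diffusion coefficient and purpose-built control and observation operators. For rules chosen independently of the problem, it also holds for the standard tracking problem, in the worst case over the diffusion coefficient.

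## 1. Introduction

This work determines how far an Optimal Control Problem (OCP) constrained by a random Partial Differential Equation (PDE) can be split into independent problems with few scenarios. The scenarios of one OCP are coupled through the control. Their number therefore sets the size of the optimality system and the memory needed by a full-space solver.

Let $\rho$ be the uniform probability measure on $\Gamma=[-1,1]^N$. For a probability measure $\mu$ on $\Gamma$, let $u(\mu)$ solve

$$
\begin{cases}
\displaystyle\min_{u\in U}\ \frac12\int_\Gamma\|\mathcal Cy(\zeta)-y_d\|_Y^2\,d\mu(\zeta)+\frac\nu2\|u\|_U^2,\\[2mm]
-\nabla\cdot(\kappa(\cdot,\zeta)\nabla y(\zeta))=\phi+Bu,\qquad y(\zeta)\in H^1_0(\mathcal D).
\end{cases}\tag{1.1}
$$

The goal is to compute $u(\rho)$ to accuracy $\varepsilon$. We write $L=\log(1/\varepsilon)$.

When $\kappa$ is holomorphic in $\zeta$, stochastic collocation [1] reaches this accuracy with one tensor Gauss formula of $O(L^N)$ nodes. Sparse grids are also in use [7], but their negative weights can make the discrete problem nonconvex. To avoid this, Nobile and Vanzan [10], building on [4, 5], introduced a Combination Technique (CT) of the form

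$$
u(\rho)\approx\sum_{i=1}^n c_i\,u(\mu_i),\tag{1.2}
$$

where each $\mu_i$ is a positive tensor formula. Assuming a product decay of mixed differences, they prove an error bound $\exp(-cW^{1/(2N)})$ in terms of the work $W$ on a fixed mesh. When meshes are combined as well, they obtain the complexity of the spatial solver. They also report that the smaller optimality systems let the CT reach tolerances at which the competing discretizations run out of memory. In [11] they extend the approach to general, possibly random, positive formulae.

Still, the index sets of [10] contain OCPs with order $L^N$ scenarios. A linear quantity of interest can be averaged one scenario at a time, so it is natural to ask whether coupled problems of this size are needed.

Combinations of small-sample minimizers have also been studied in stochastic programming [2] and in statistics [16]. Plain averaging has a bias that does not vanish with the number of subproblems [12], while determinantal weights remove the inversion bias for Hessians that are sums of rank-one terms [3]. These results concern random samples and particular ways of averaging. We know of no earlier lower bound for (1.2) with free nodes, weights and coefficients, and of no earlier rule of this form with $o(L)$ scenarios per subproblem.

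We prove matching bounds for problems without control constraints, with $N$ and the region of holomorphy fixed (Assumption 1). If each $\mu_i$ has at most $m$ nodes, the best worst-case error $e(m,n)$ of (1.2) satisfies

$$
e^{-C\Lambda(m,n)}\le e(m,n)\le Ce^{-c\Lambda(m,n)},\qquad
\Lambda(m,n):=m^{1/N}\min\{m,\,1+\log_2n\}.\tag{1.3}
$$

Three consequences are the following.

| Subproblems allowed | Order of the least possible $m$ |
|---|---|
| one | $L^N$ |
| at most $L^A$, with $A>0$ fixed | $(L/\log L)^N$ |
| any number | $L^{N/(N+1)}$ |

Thus, among rules with polylogarithmically many subproblems, the size used in [10] can be reduced by a factor of order $(\log L)^N$ and no more. With $\varepsilon^{-o(1)}$ subproblems it becomes sublinear in $L$ for every fixed $N$. It cannot go below order $L^{N/(N+1)}$ at any cost.

The proofs use several classical ideas: the rank of the moment matrix, as in lower bounds for cubature [13]; a chain of quadratic terms, as in lower bounds for first-order methods [9]; differential operators that annihilate ridge functions [8]; and the fact that a polynomial of degree $k$ in a measure involves only $k$ points at a time [6].

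Section 2 fixes the class of problems and Section 3 the class of methods. Section 4 states the lower bounds, constructs a rule that attains them, and analyzes its complexity. Section 5 concludes. The proofs are in the Appendix.

## 2. Problem setting

Let $\mathcal D\subset\mathbb R^d$ be a bounded Lipschitz domain with first Dirichlet eigenvalue $\lambda_{\mathcal D}$, and let $V=H_0^1(\mathcal D)$ carry the norm $\|\nabla\cdot\|_{L^2}$. Fix $\nu>0$, $K\ge\max\{2,\lambda_{\mathcal D}^{-1/2}\}$ and $\tau\in(0,\infty)^N$, and put $\tau_*=\min_i\tau_i$. Let $E_\tau\subset\mathbb C^N$ be the product of the closed filled ellipses with foci $\pm1$ and semiaxis sums $e^{\tau_i}$.

**Assumption 1.** The spaces $U,Y$ are real separable Hilbert spaces. The data $B\in\mathcal L(U,V')$, $\mathcal C\in\mathcal L(V,Y)$, $\phi\in V'$ and $y_d\in Y$ have norm at most $K$. The map $\zeta\mapsto\kappa(\cdot,\zeta)\in L^\infty(\mathcal D;\mathbb C)$ is real on $\Gamma$ and holomorphic near $E_\tau$, with $K^{-1}\le\operatorname{Re}\kappa\le|\kappa|\le K$ on $E_\tau$.

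We denote by $\mathcal P$ the class of problems (1.1) satisfying Assumption 1. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $N,\tau,K,\nu$ and $\mathcal D$.

Let $S(\zeta):V'\to V$ be the solution operator of the PDE, and write $\mu[f]=\int f\,d\mu$. With $A=\mathcal CSB$, the optimality condition gives

$$
u(\mu)=(\nu I+\mu[H])^{-1}\mu[g],\qquad H=A^\top A,\quad g=A^\top(y_d-\mathcal CS\phi).\tag{2.1}
$$

For complex $\zeta$ the transpose is taken without conjugation. We use (2.1) to define $u(\mu)$ for complex measures whenever the inverse exists. We measure perturbations of $\mu$ in the norm

$$
\|\sigma\|_*:=2^N\sum_{a\in\mathbb N_0^N}e^{-\tau\cdot a}\,|\sigma[T_a]|,
$$

where $T_a$ are the tensor Chebyshev polynomials.

**Example 1.** The standard tracking problem has $U=Y=L^2(\mathcal D)$, with $B$ and $\mathcal C$ the natural embeddings. It is the model problem of [10].

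## 3. Combination rules

Let $\mathcal Q_m$ be the set of probability measures on $\Gamma$ with at most $m$ atoms. An *$(m,n)$-rule* consists of $\mu_1,\dots,\mu_n\in\mathcal Q_m$ and $c_1,\dots,c_n\in\mathbb R$. No tensor structure is imposed, and the coefficients may be arbitrarily large. We set

$$
e(m,n):=\inf_{(m,n)\text{-rules}}\ \sup_{\mathcal P}\Big\|u(\rho)-\sum_{i=1}^nc_iu(\mu_i)\Big\|_U,\qquad e(m,\infty):=\inf_ne(m,n),
$$

and $\Lambda(m,\infty):=m^{1+1/N}$.

**Remark 1 (Existing rules).** The stochastic CT of [10] uses tensor Gauss formulae with $\beta_i$ nodes in direction $i$, for all $\beta$ satisfying
$$\sum_i\big(\tilde g_i(\beta_i+1)+\log(\beta_i+1)\big)\le\ell,$$
where $\tilde g_i>0$ are decay rates. Its error bound calls for $\ell\sim L$, so that $m\asymp L^N$ and $n=O(L^N)$. Without control constraints, the multilevel formula of [11] is also a linear combination of discrete optimal controls, with several meshes and possibly random $\mu_i$.

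**Remark 2 (Iterative methods).** Our subproblems have the data of the original OCP. Methods that update those data between solves, or that apply conjugate gradients to (2.1), are not subject to the lower bounds below.

## 4. Size and number of the subproblems

### 4.1. Lower bounds

The first theorem gives one problem that is hard for all rules and all budgets. Its proof is in Appendix 6.1.

**Theorem 1.** *There is a problem in $\mathcal P$, with $\kappa$ affine in $\zeta$, such that the following hold for all $m\in\mathbb N$ and $n\in\mathbb N\cup\{\infty\}$.*

*(i) For every set $\mathcal S\subset\mathcal Q_m$ with at most $n$ elements (every subset, if $n=\infty$),*
$$
\operatorname{dist}_U\big(u(\rho),\ \operatorname{span}\{u(\mu):\mu\in\mathcal S\}\big)\ge e^{-C\Lambda(m,n)}.
$$

*(ii) Consider a deterministic algorithm that knows $\kappa,\phi,B,\nu$, and learns about $\mathcal C,y_d$ only through at most $n$ adaptively chosen solves with measures in $\mathcal Q_m$. Each solve returns the control, the optimal value, and the states and adjoint states at the nodes. Whatever its postprocessing, the algorithm has error at least $e^{-C\Lambda(m,n)}$ either on this problem, or on a problem in $\mathcal P$ obtained from it by adding one scalar observation.*

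Part (i) covers adaptive index sets, and even coefficients optimized with knowledge of $u(\rho)$. The operators $B$ and $\mathcal C$ in Theorem 1 are built for the purpose. For a-priori rules, the same obstruction is already present in Example 1, as we show in Appendix 6.2.

**Theorem 2.** *In Example 1, let $y_d=0$ and let $\phi$ be an $L^2$-normalized first Dirichlet eigenfunction. Consider an $(m,n)$-rule, deterministic or random, in which each subproblem may also be discretized with its own conforming Galerkin spaces. Suppose that all these choices are independent of $\kappa$. Then there is a coefficient $\kappa=\kappa(\zeta)$, constant in space and satisfying Assumption 1, for which the root mean square error is at least $e^{-C\Lambda(m,n)}$.*

**Remark 3 (Total work).** If the subproblems have $W$ nodes altogether, the proof of Theorem 1 gives the lower bound $e^{-CW^{1/N}}$. A single tensor Gauss formula attains $Ce^{-cW^{1/N}}$. So the exponent $1/(2N)$ of [10] can be raised to $1/N$ by changing the index set, and no further. For fixed $N$, combining solutions does not improve the work exponent. What it can improve is the order of $m$.

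### 4.2. An a-priori construction

We perturb one small Gauss formula by a few extra nodes at a time, and take mixed differences with respect to their *weights*.

Fix integers $q\ge2$ and $1\le k\le q^N$. Let $Q_j$ be the tensor Gauss–Legendre probability measure with $jq$ nodes per direction, and let $\Pi$ be Lagrange interpolation at the nodes of $Q_1$.

For $1\le j\le k$, split the nodes of $Q_{j+1}$, and separately those of $Q_j$, into as few groups as possible of size at most $\lceil jq^N/k\rceil$. This gives

$$
Q_{j+1}-Q_j=\sum_{b\in\mathcal B_j}s_b\pi_b,\qquad s_b=\pm1,\qquad|\mathcal B_j|\le2k(j+1)^N,\tag{4.1}
$$

where $\pi_b$ is the restriction of $Q_{j+1}$ or $Q_j$ to the group $b$. Let $\mathcal B$ be the disjoint union of the $\mathcal B_j$, and put $j(b)=j$ for $b\in\mathcal B_j$. Define

$$
\sigma_b[f]:=\pi_b[f-\Pi f],\qquad\mu_t:=Q_1+\sum_{b\in\mathcal B}t_b\sigma_b,\qquad F(t):=u(\mu_t).
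$$

The multi-index set and the mixed differences are

$$
\mathcal I:=\Big\{\beta\in\mathbb N_0^{\mathcal B}:\sum_bj(b)\beta_b\le k\Big\},\qquad
\Delta_\beta(h):=\sum_{\beta'\le\beta}(-1)^{|\beta-\beta'|}\binom{\beta}{\beta'}F(h\beta').
$$

Put $h_0=k^{-2}q^{-2N}$. Let $d_\beta$ be the coefficient of $h^{|\beta|}$ in the polynomial of degree at most $k$ that interpolates $\Delta_\beta$ at $0,h_0,\dots,kh_0$. The rule is

$$
\mathcal M_{q,k}(u):=\sum_{\beta\in\mathcal I}\frac{s^\beta}{\beta!}\,d_\beta .\tag{4.2}
$$

Its nodes, weights and coefficients depend only on $N$, $q$ and $k$.

### 4.3. Complexity analysis

The next result is proved in Appendix 6.3.

**Theorem 3.** *There is a constant $q_0$ such that, for $q\ge q_0$ and $1\le k\le q^N$, formula (4.2) is an $(m,n)$-rule with*
$$
m\le3q^N,\qquad n\le e^{Ck},\qquad\sum_i|c_i|\le q^{Ck},\qquad
\sup_{\mathcal P}\|u(\rho)-\mathcal M_{q,k}(u)\|_U\le e^{-\tau_*qk/4}.
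$$
*Consequently, $e(m,n)\le Ce^{-c\Lambda(m,n)}$ for all $m,n$.*

All subproblems have positive weights and are therefore convex. For $\varepsilon=e^{-\tau_*qk/4}\to0$, errors of the subproblem solver are amplified by at most $q^{Ck}=\varepsilon^{-o(1)}$.

Theorems 1 and 3 give (1.3). Solving (1.3) for $m$ or $n$ yields the following statements.

**Corollary 1.** *Let $\varepsilon$ be sufficiently small.*

1. *The least $m$ with $e(m,\infty)\le\varepsilon$ is of order $L^{N/(N+1)}$.*
2. *For $CL^{N/(N+1)}\le m\le cL^N$, the least $n$ with $e(m,n)\le\varepsilon$ satisfies $\log n\asymp L/m^{1/N}$.*
3. *For fixed $A>0$, the least $m$ with $e(m,\lfloor L^A\rfloor)\le\varepsilon$ is of order $(L/\log L)^N$, with constants depending also on $A$.*

When $n$ is unrestricted, we can say more about the constant. Enumerate $\mathbb N_0^N$ as $a^1=0,a^2,\dots$ so that $\lambda_j:=\tau\cdot a^j$ is nondecreasing. Counting lattice points in a simplex gives $\lambda_j\sim(N!\,\tau_1\cdots\tau_N\,j)^{1/N}$. Hence

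$$
\Sigma_m:=\lambda_1+\dots+\lambda_{m+1}\sim\frac N{N+1}\,(N!\,\tau_1\cdots\tau_N)^{1/N}\,m^{1+1/N}.
$$

**Theorem 4.** *For all $m\ge1$,*
$$
\Sigma_m-Cm\log(2m)\le\log\frac1{e(m,\infty)}\le2\Sigma_m+Cm\log(2m).
$$
*For $N=1$ the right-hand bound is sharp: $\log(1/e(m,\infty))=\tau_1m^2+O(m\log(2m))$.*

The proof is in Appendix 6.4. For one random variable, the least subproblem size is therefore asymptotic to $\sqrt{L/\tau_1}$.

Finally, we include the spatial discretization. As in [10], let $u^{\alpha}$, $\alpha\in\mathbb N_+^D$, be given by (2.1) with the Galerkin counterparts $H^\alpha,g^\alpha$ of $H,g$. Let $\Delta^{\rm det}u^\alpha$ be its mixed backward difference in $\alpha$, with $u^\alpha=0$ if some $\alpha_i=0$.

**Assumption 2.** We have $u^\alpha(\rho)\to u(\rho)$ as $\min_i\alpha_i\to\infty$. There are $r,\gamma\in(0,\infty)^D$ and $r_1,C_1>0$ such that
$$\|\Delta^{\rm det}u^\alpha(\mu+\sigma)\|\le C_12^{-r\cdot\alpha}$$
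for all probability measures $\mu$ and all complex measures $\sigma$ with $\|\sigma\|_*\le r_1$. A solve with $m$ nodes at level $\alpha$ costs at most $C_1m2^{\gamma\cdot\alpha}$.

For $D=1$, the error bound follows from the resolvent identity whenever $H^\alpha\to H$ and $g^\alpha\to g$ at rate $2^{-r\alpha}$, uniformly on $E_\tau$. For $D>1$ it is a mixed regularity hypothesis similar to the one in [10], and we do not prove it.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $s=\min_ir_i/\gamma_i$ be attained by $z$ indices. For every sufficiently large $W$ there is a combination of discrete optimal controls with work at most $W$ and error at most*
$$
CW^{-s}(\log W)^{(s+1)(z-1)},
$$
*in which every subproblem has positive weights and at most $C(\log W)^{N/(N+1)}$ scenarios. Here $C$ depends also on the data of Assumption 2.*

The proof is in Appendix 6.5. The rate is that of [10, Section 4.2], where the largest subproblems have order $(\log W)^N$ scenarios.

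## 5. Conclusions

Under Assumption 1, the accuracy of the best combination of convex subproblems is governed by $m^{1/N}\min\{m,1+\log_2n\}$. The subproblem size in [10] is nearly optimal for the number of subproblems used there. With more subproblems it can be lowered to order $L^{N/(N+1)}$, which is the limit for any number of them. Under Assumption 2, this reduction leaves the asymptotic complexity unchanged.

These statements are asymptotic, and their constants depend on $N$. On a fixed mesh, the smallest subproblems come at the price of work that is superpolynomial in $L$. We have not tested (4.2) numerically. The factor 2 in Theorem 4 remains open for $N\ge2$.

## 6. Appendix

We begin with three lemmas. Let $P_a$ be the tensor Legendre polynomials with $P_a(1,\dots,1)=1$, and let $\hat P_a=P_a\prod_i(2a_i+1)^{1/2}$ be their $\rho$-orthonormal versions. Recall that $|P_a|\le1$ on $\Gamma$ and $|P_a|\le e^{\tau\cdot a}$ on $E_\tau$. The absolute values of the monomial coefficients of $P_a$ sum to at most $(1+\sqrt2)^{|a|}$.

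**Lemma 1.** *There are constants $r_0,K_0>0$ such that, for every problem in $\mathcal P$ and every probability measure $\mu$, the map $\sigma\mapsto u(\mu+\sigma)$ is holomorphic and bounded by $K_0$ on $\|\sigma\|_*\le r_0$. In particular,*
$$
\|u^{(j)}(\mu)[\sigma_1,\dots,\sigma_j]\|\le K_0(j/r_0)^j\prod_{i=1}^j\|\sigma_i\|_*,\tag{6.1}
$$
*and $u$ is Lipschitz for $\|\cdot\|_*$ on the set of probability measures.*

*Proof.* By the Lax–Milgram lemma, $H$ and $g$ are holomorphic and bounded on $E_\tau$ by a constant $K_1=K_1(K)$. Their Chebyshev coefficients have norm at most $2^Ne^{-\tau\cdot a}K_1$, by the contour estimate of [15, Theorem 8.1] in each variable. Hence $\|\sigma[H]\|$ and $\|\sigma[g]\|$ are at most $K_1\|\sigma\|_*$.

Since $\mu[H]\succeq0$, we have $\|(\nu I+\mu[H])^{-1}\|\le1/\nu$. A Neumann series gives the first claim, with $r_0=\min\{1,\nu/(2K_1)\}$ and $K_0=4K_1/\nu$. Cauchy's estimate on the polydisc with radii $r_0/(j\|\sigma_i\|_*)$ gives (6.1). The case $j=1$, applied along segments, gives the Lipschitz bound. ∎

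**Lemma 2.** *Let $\varphi:\Gamma\to\mathbb R^M$ be continuous, with $M\ge2m$, and put $G(\mu)=\mu[\varphi\varphi^\top]$. Let*
$$
k=\min\{m+1,\ 1+\lfloor\log_2n\rfloor\},\tag{6.2}
$$
*with $k=m+1$ if $n=\infty$. For every $\mathcal S\subset\mathcal Q_m$ with at most $n$ elements, there is a unit vector $v\in(\mathbb R^M)^{\otimes k}$ orthogonal to $(\operatorname{ran}G(\mu))^{\otimes k}$ for all $\mu\in\mathcal S$. If $k=m+1$, the normalized antisymmetrization of $e_1\otimes\dots\otimes e_{m+1}$ has this property for all $\mu\in\mathcal Q_m$.*

*Proof.* Each $G(\mu)$ has rank at most $m$. If $k=1+\lfloor\log_2n\rfloor$, the spaces in question span a space of dimension at most $nm^k<(2m)^k\le M^k$. If $k=m+1$, any $k$ vectors of $\operatorname{ran}G(\mu)$ are linearly dependent, so an alternating form vanishes on them. ∎

**Lemma 3.** *For integers $p,k\ge1$, let $\chi_{p,k}$ be the probability density on $[-1,1]^p$ proportional to $\prod_i(1-t_i^2)^{2k}$. For smooth $f$ and $|\beta|=k$, we have $\int\chi_{p,k}\,\partial^\beta f=(-1)^k\int f\,\partial^\beta\chi_{p,k}$, and*
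$$
\int|f\,\partial^\beta\chi_{p,k}|\le(2k+1)^{\min\{p,k\}/2}(4k)^k\Big(\int f^2\chi_{p,k}\Big)^{1/2}.
$$

*Proof.* The boundary terms vanish, which gives the identity. Write $\chi_{1,k}=c_k(1-t^2)^{2k}$. Since $1-t^2\ge1-|t|$, we have $2c_k\le2k+1$. For $j\le k$, the Leibniz rule applied to $(1-t)^{2k}(1+t)^{2k}$ gives
$$|\chi_{1,k}^{(j)}|\le c_k(4k)^j(1-t^2)^{2k-j}.$$
Thus $\int(\chi_{1,k}^{(j)})^2/\chi_{1,k}\le(2k+1)(4k)^{2j}$, and this integral equals $1$ for $j=0$. At most $\min\{p,k\}$ components of $\beta$ are nonzero. Multiply over the coordinates and apply the Cauchy–Schwarz inequality. ∎

### 6.1. Proof of Theorem 1

*Step 1: the diffusion coefficient.* Put $\eta=\big(2+2\sum_ie^{\tau_i}\big)^{-1}$ and
$$
\ell_t(\zeta)=1+\eta(t_0+t_1\zeta_1+\dots+t_N\zeta_N),\qquad t\in[-1,1]^{N+1}.
$$
Then $|\ell_t-1|\le1/2$ on $E_\tau$. Enumerate the rational points of this cube as $t^1,t^2,\dots$, and choose disjoint balls $\mathcal D_0,\mathcal D_1,\dots\subset\mathcal D$. Set $\kappa=\ell_{t^l}(\zeta)$ on $\mathcal D_l$ for $l\ge1$, and $\kappa=1$ elsewhere. This coefficient is affine in $\zeta$ and satisfies Assumption 1.

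Let $Z,Y$ be separable Hilbert spaces, and let $A_l\in\mathcal L(Z,Y)$ satisfy $\sum_{l\ge1}\|A_l\|\le1$. Choose linear isometries $I_l:Z\to H_0^1(\mathcal D_l)\subset V$ for $l\ge0$. Their ranges are orthogonal. Since $\kappa$ is constant on each ball, $S(\zeta)(-\Delta)I_l=I_l/\ell_{t^l}(\zeta)$ for $l\ge1$, and $S(\zeta)(-\Delta)I_0=I_0$. Omitting the terms with $A_l=0$, define
$$
\hat B=-\Delta\Big(I_0+\sum_{l\ge1}\|A_l\|^{1/2}I_l\Big),\qquad\mathcal C=\sum_{l\ge1}\|A_l\|^{-1/2}A_lI_l^*.
$$
Orthogonality and the Cauchy–Schwarz inequality give $\|\hat B\|\le\sqrt2$ and $\|\mathcal C\|\le1$. Moreover,
$$
\mathcal CS(\zeta)\hat B=\sum_{l\ge1}\frac{A_l}{\ell_{t^l}(\zeta)},\qquad I_0^*S(\zeta)\hat B=\mathrm{id}_Z.\tag{6.3}
$$

*Step 2: orthogonal functions.* Let $\mathcal F$ be the set of finite sums $\sum_l\theta_l/\ell_{t^l}$ with real $\theta_l$ and $\sum_l|\theta_l|\le1$. We claim that for each $q\ge1$, with $M=q^N$, there is $\varphi=(\varphi_1,\dots,\varphi_M)^\top\in\mathcal F^M$ such that
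$$
\rho[\varphi\varphi^\top]=\delta^2I,\qquad\delta\ge e^{-Cq}.\tag{6.4}
$$

Put $p=Nq$ and $\chi=\chi_{N+1,p}$. For $a\in\mathbb N_0^N$ with $|a|\le p$, let $\beta=(p-|a|,a)$. By Lemma 3, for $\zeta\in\Gamma$,
$$
\int\frac{\partial^\beta\chi(t)}{\ell_t(\zeta)}\,dt=p!\,\eta^p\zeta^a\omega(\zeta),\qquad
\omega(\zeta):=\int\frac{\chi(t)\,dt}{\ell_t(\zeta)^{p+1}}\ge2^{-p-1}.
$$
The same lemma with $f=1$ gives $\|\partial^\beta\chi\|_{L^1}\le e^{Cq}p!$. Taking Riemann sums, we see that $e^{-Cq}\zeta^a\omega$ belongs to the closure of $\mathcal F$ in $C(\Gamma)$.

After enlarging $C$, the same holds for the $M$ functions $e^{-Cq}\hat P_a\omega$ with $\max_ia_i<q$. Their Gram matrix is at least $e^{-2Cq}4^{-p-1}I$. A sufficiently close approximation therefore gives $\psi\in\mathcal F^M$ with Gram matrix $G_0\succeq\delta_0^2I$ and $\delta_0\ge e^{-Cq}$.

The matrix $M^{-1/2}\delta_0G_0^{-1/2}$ has spectral norm at most $M^{-1/2}$, so its rows have $\ell^1$-norm at most $1$. Applying it to $\psi$ gives (6.4) with $\delta=M^{-1/2}\delta_0$.

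*Step 3: the objective.* We build one block for each pair $(q,k)$ with $q\ge1$ and $1\le k\le M=q^N$, using the functions (6.4). Let $X$ be the space of linear operators on $(\mathbb R^M)^{\otimes k}$. All matrix spaces carry the Frobenius norm. The control of the block is $(x_1,\dots,x_k)\in X^k$. Let
$$
\Phi_j(\zeta)=I\otimes\dots\otimes\varphi(\zeta)^\top\otimes\dots\otimes I,
$$
with $\varphi^\top$ in position $j$. For $\xi\in\mathbb R$, put $x_0=\xi M^{-k/2}I$, and consider the linear map
$$
(\xi,x_1,\dots,x_k)\mapsto\theta\,\big(\Phi_j(\zeta)(x_j-x_{j-1})\big)_{j=1}^k,\qquad\theta=2^{-q-1}M^{-2}.
$$
It is a sum of $M$ terms, each equal to some $\varphi_a(\zeta)$ times a fixed operator of norm at most $2\theta$.

Let $U$ and $Y$ be the orthogonal sums of the control and output spaces of all blocks. Let $Z=\mathbb R\oplus U$, where the coordinate $\xi$ is shared by the blocks. Since $\sum_q\sum_{k\le M}2M\theta=1$ and $\varphi_a\in\mathcal F$, the resulting map $Z\to Y$ has the form $\sum_lA_l/\ell_{t^l}$ with $\sum_l\|A_l\|\le1$.

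Take $\hat B$ and $\mathcal C$ from Step 1, and set $\phi=\hat B(1,0)$, $Bu=\hat B(0,u)$ and $y_d=0$. This defines a problem in $\mathcal P$. By (6.3), its objective is the sum over all blocks of
$$
\frac{\theta^2}2\sum_{j=1}^k\big\langle x_j-x_{j-1},\,G_j(\mu)(x_j-x_{j-1})\big\rangle+\frac\nu2\sum_{j=1}^k\|x_j\|^2,\qquad x_0=M^{-k/2}I,\tag{6.5}
$$
where $G_j(\mu)$ acts as $G(\mu)=\mu[\varphi\varphi^\top]$ on the $j$-th tensor factor. The blocks are minimized independently.

*Step 4: proof of (i).* Let $f_1,\dots,f_M$ be an orthonormal eigenbasis of $G(\mu)$, with eigenvalues $g_a\ge0$. Then (6.5) splits into independent problems, one for each $f=f_{a_1}\otimes\dots\otimes f_{a_k}$, in the row vectors $f^\top x_j$:
$$
\frac12\sum_{j=1}^k\Big(\theta^2g_{a_j}|f^\top x_j-f^\top x_{j-1}|^2+\nu|f^\top x_j|^2\Big).
$$
If $g_{a_j}=0$, the rows $f^\top x_j,\dots,f^\top x_k$ are decoupled from $x_0$, and so vanish at the minimizer. Therefore
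$$
\operatorname{ran}x_k(\mu)\subset(\operatorname{ran}G(\mu))^{\otimes k}.\tag{6.6}
$$

For $\mu=\rho$ we have $G_j=\delta^2I$, so $x_j=\xi_jx_0$ with scalars $\xi_j$ and $\xi_0=1$. Put $\bar\nu=\nu/(\theta\delta)^2\le e^{Cq}$ and $\xi_{k+1}:=\xi_k$. The optimality conditions read
$$
\xi_{j-1}=(2+\bar\nu)\xi_j-\xi_{j+1},\qquad1\le j\le k.
$$
Backward induction gives $1\le(3+\bar\nu)^k|\xi_k|$. Hence every unit vector $v$ satisfies
$$
|v^\top x_k(\rho)v|\ge M^{-k/2}(3+\bar\nu)^{-k}\ge e^{-Cqk}.\tag{6.7}
$$

Given $m,n$ and $\mathcal S$, take $q=\lceil(2m)^{1/N}\rceil$, take $k$ from (6.2), and take $v$ from Lemma 2. Note that $k\le m+1\le M$ and $qk\le C\Lambda(m,n)$. Let $w\in U$ be the unit vector equal to $vv^\top$ in the last component of block $(q,k)$, and zero elsewhere. By (6.6) and (6.7),
$$
\langle w,u(\mu)\rangle=0\quad(\mu\in\mathcal S),\qquad|\langle w,u(\rho)\rangle|\ge e^{-C\Lambda(m,n)}.
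$$
This proves (i). For Remark 3, take instead $k=1$, $q=\lceil(W+1)^{1/N}\rceil$, and $v$ orthogonal to the values of $\varphi$ at all $W$ nodes.

*Step 5: proof of (ii).* Run the algorithm on this problem. Let $\mathcal S$ be its set of queries, and let $w$ be as above. Add the observation $y\mapsto\langle I_0(0,w),y\rangle_V$, with target $0$. The new observation operator has norm at most $\sqrt2$, so the new problem belongs to $\mathcal P$. By (6.3), the objective increases by $\frac12\langle w,u\rangle^2$.

The added term is nonnegative, and its residual vanishes at $u(\mu)$ for every $\mu\in\mathcal S$. For these measures the control, optimal value, states and adjoint states are thus unchanged. The algorithm therefore makes the same queries and returns the same output for both problems.

The new exact control $\tilde u$ satisfies
$$
(\nu I+\rho[H]+w\otimes w)(u(\rho)-\tilde u)=\langle w,u(\rho)\rangle\,w.
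$$
By (6.3), $\|H\|\le4$ on $\Gamma$, so $\|u(\rho)-\tilde u\|\ge|\langle w,u(\rho)\rangle|/(\nu+5)$. The output is at least half this distance from one of the two controls. Since $\Lambda\ge1$, the constant factor can be absorbed in $C$. ∎

### 6.2. Proof of Theorem 2

Let $M=2m$, take $k$ from (6.2), and put $\varphi_j=e^{-\lambda_j}P_{a^j}$ for $j\le M$. Then $|\varphi_j|\le1$ on $E_\tau$. Since $\lambda_M\le CM^{1/N}$, the matrix $G(\rho)$ is diagonal with entries
$$
g_j=e^{-2\lambda_j}\prod_i(2a_i^j+1)^{-1}\ge\frac{e^{-2\lambda_j}}{CM}\ge e^{-Cm^{1/N}}.\tag{6.8}
$$
For $t\in[-1,1]^{M\times M}$ and $\eta=1/(4M^2)$, define
$$
\kappa_t=\Big(1+\eta\sum_{i,j}t_{ij}\varphi_i\varphi_j\Big)^{-1/2}.
$$
On $E_\tau$ we have $|\kappa_t^{-2}-1|\le1/4$, and so $|\kappa_t-1|\le1/2$. Thus Assumption 1 holds.

Because $y_d=0$ and $\kappa_t$ is constant in space, the objective depends on $(t,\mu)$ only through
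$$\mu[\kappa_t^{-2}]=1+\eta\langle t,G(\mu)\rangle.$$
This remains true after any conforming Galerkin discretization, and the minimizer is a smooth function of this number. Without discretization, minimizing in the eigenbasis of the Laplacian gives
$$
u(\mu)=\Psi\big(\eta\langle t,G(\mu)\rangle\big)\,\phi,\qquad\Psi(x)=-1+\frac{\nu\lambda_{\mathcal D}^2}{1+\nu\lambda_{\mathcal D}^2+x}.
$$

Fix a realization of the rule. The component of its error along $\phi$ is
$$
\mathcal E(t)=\Psi\big(\eta\langle t,G(\rho)\rangle\big)-\sum_{i=1}^n\Psi_i\big(\langle t,G(\mu_i)\rangle\big),
$$
with smooth functions $\Psi_i$.

Take $v$ from Lemma 2, and let $p_v(G)=v^\top G^{\otimes k}v$. This polynomial in the $M^2$ entries of $G$ is homogeneous of degree $k$, and it vanishes at every $G(\mu_i)$. The absolute values of its coefficients sum to at most $\|v\|_{\ell^1}^2\le M^k$. By the chain rule,
$$
p_v(\partial_t)\mathcal E(t)=\eta^k\,p_v(G(\rho))\,\Psi^{(k)}\big(\eta\langle t,G(\rho)\rangle\big).
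$$
On $[-1/4,1/4]$, the function $\Psi^{(k)}$ has constant sign and modulus at least $e^{-Ck}$. Integrate against $\chi=\chi_{M^2,k}$ and use Lemma 3:
$$
e^{-Ck}\eta^kp_v(G(\rho))\le M^k(2k+1)^{k/2}(4k)^k\Big(\int\mathcal E^2\chi\Big)^{1/2}.
$$
Since $k\le M=2m$, this gives
$$
\Big(\int\mathcal E^2\chi\Big)^{1/2}\ge(2m)^{-Ck}\,p_v(G(\rho)).\tag{6.9}
$$

By (6.8), $p_v(G(\rho))\ge(\min_jg_j)^k\ge e^{-Ckm^{1/N}}$. The right-hand side of (6.9) is therefore at least $e^{-C\Lambda(m,n)}$. The family $\kappa_t$ and the density $\chi$ do not depend on the realization of the rule. Squaring, taking expectations and applying Fubini's theorem gives a value of $t$ with the claimed error. ∎

### 6.3. Proof of Theorem 3

*Positivity and size.* Let $x$ be a node of $Q_1$, with weight $w_x$ and Lagrange polynomial $l_x$. Exactness of $Q_1$ gives
$$l_x=w_x\sum_{\max_ia_i<q}\hat P_a(x)\hat P_a.$$
Since $\sum_{j<q}(2j+1)=q^2$, we get $|l_x|\le q^{2N}w_x$ on $\Gamma$. Now
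$$
\sigma_b=\pi_b-\sum_x\pi_b[l_x]\,\delta_x,\qquad\sigma_b[1]=0,\qquad\pi_b[1]\le1.
$$
It follows that $\|\sigma_b\|_{TV}\le2q^{2N}$, and that $\mu_t$ is a probability measure whenever $t\ge0$ and $|t|_1\le q^{-2N}$.

As $\mathcal I$ is downward closed, the rule evaluates $F$ only at $t=ih_0\beta$ with $\beta\in\mathcal I$ and $0\le i\le k$. At these points $|t|_1\le k^2h_0=q^{-2N}$, and the number of atoms of $\mu_t$ is at most
$$
q^N+\sum_{b:\,\beta_b>0}\Big(\frac{j(b)q^N}k+1\Big)\le2q^N+k\le3q^N.
$$

*Number of subproblems and coefficients.* By (4.1),
$$
|\mathcal I|\le2^k\prod_{j=1}^k(1-2^{-j})^{-|\mathcal B_j|}\le2^k\exp\Big(4k\sum_{j\ge1}(j+1)^N2^{-j}\Big)\le e^{Ck}.
$$
Hence $n\le(k+1)|\mathcal I|\le e^{Ck}$.

For the nodes $0,\dots,k$, the $i$-th Lagrange polynomial has coefficients of total modulus at most $(k+1)\binom ki$. Therefore
$$
d_\beta=\sum_{i=0}^k\omega_{\beta,i}\,\Delta_\beta(ih_0),\qquad\sum_i|\omega_{\beta,i}|\le(4/h_0)^k\le q^{Ck}.\tag{6.10}
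$$
The coefficients of $\Delta_\beta$ have total modulus at most $2^k$. Together these bounds give $\sum_i|c_i|\le q^{Ck}$.

*Truncation error.* If a measure $\sigma$ annihilates all polynomials of degree less than $p$ in each variable, then $\|\sigma\|_*\le Ce^{-\tau_*p}\|\sigma\|_{TV}$. Thus
$$
\|\sigma_b\|_*\le Cq^{2N}e^{-\tau_*q},\qquad\|\rho-Q_j\|_*+\|Q_{j+1}-Q_j\|_*\le Ce^{-2\tau_*jq}.
$$
Let $R=e^{\tau_*q/2}$, and take $q_0$ large, in particular so that $R\ge2$. By Lemma 1, $F$ is holomorphic and bounded by $K_0$ for $|t|_1\le R$. The same is true, for $|\xi|\le R$, of
$$
f(\xi)=u\Big(Q_1+\sum_{j=1}^k\xi^j(Q_{j+1}-Q_j)\Big).
$$

The measure $Q_{j+1}-Q_j$ vanishes on the range of $\Pi$, so (4.1) gives $Q_{j+1}-Q_j=\sum_{b\in\mathcal B_j}s_b\sigma_b$. Hence $f(\xi)=F\big((s_b\xi^{j(b)})_b\big)$ near $\xi=0$. The Taylor polynomial of $f$ of degree $k$, evaluated at $1$, is therefore $\sum_{\beta\in\mathcal I}s^\beta\partial^\beta F(0)/\beta!$.

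Since $f(1)=u(Q_{k+1})$, Cauchy's estimate and the Lipschitz bound of Lemma 1 give
$$
\Big\|u(\rho)-\sum_{\beta\in\mathcal I}\frac{s^\beta}{\beta!}\,\partial^\beta F(0)\Big\|\le CR^{-k}.\tag{6.11}
$$

*Differencing error.* The function $\Delta_\beta$ is holomorphic and bounded by $2^kK_0$ for $|h|\le R/k$. Its Taylor coefficient of order $|\beta|$ is $\partial^\beta F(0)$. On $[0,kh_0]\subset[0,1/k]$, it differs from its Taylor polynomial of degree $k$ by at most $2^kK_0R^{-k}$. Formula (6.10) extracts the coefficient exactly for that polynomial, so
$$\|d_\beta-\partial^\beta F(0)\|\le q^{Ck}R^{-k}.$$
Sum over $\mathcal I$ and add (6.11). The total error is at most $(q^C/R)^k$, which is at most $e^{-\tau_*qk/4}$ for $q_0$ large enough.

*The bound on $e(m,n)$.* Let $C_0$ be the constant in the bound $e^{C_0k}$ on the number of subproblems. Given $m$ and a finite $n$, put
$$q=\lfloor(m/3)^{1/N}\rfloor,\qquad k=\min\{q^N,\lfloor(\log n)/C_0\rfloor\}.$$

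- If $q<q_0$, then $\Lambda(m,n)$ is bounded and the zero rule suffices.
- If $q\ge q_0$ and $k=0$, then $n$ is bounded, and $u(Q_1)$ has error at most $Ce^{-2\tau_*q}\le Ce^{-c\Lambda(m,n)}$.
- Otherwise $\mathcal M_{q,k}$ is an $(m,n)$-rule and $qk\ge c\Lambda(m,n)$.

Letting $n\to\infty$ covers the remaining case. ∎

### 6.4. Proof of Theorem 4

*Lower bound on the error.* For any rule with measures in $\mathcal Q_m$, repeat Appendix 6.2 with $k=m+1$ and the antisymmetric vector of Lemma 2. Then $p_v(G(\rho))=g_1\cdots g_{m+1}$. Estimates (6.8) and (6.9) give $e(m,\infty)\ge(2m)^{-Cm}e^{-2\Sigma_m}$.

*Upper bound on the error.* By Carathéodory's theorem, as in Tchakaloff's construction of positive cubature [14], there is $\pi_j\in\mathcal Q_j$ that agrees with $\rho$ on $T_{a^1}=1,\dots,T_{a^j}$. At most $C(1+x)^N$ of the $\lambda_i$ are less than or equal to $x$. Hence, for $j\le m$,
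$$
\|\rho-\pi_j\|_*\le2^{N+1}\sum_{i>j}e^{-\lambda_i}\le Cm\,e^{-\lambda_{j+1}}=:\epsilon_j.
$$
For $N=1$ we use instead the $j$-point Gauss formula and $\epsilon_j=Ce^{-2\tau_1j}$. In both cases $\epsilon_j$ is nonincreasing in $j$.

Let $\mu_0$ be a tensor Gauss formula with $\|\rho-\mu_0\|_*\le\epsilon_m$. For $t\in[0,1]^m$, define recursively
$$
\sigma_j=\mu_{j-1}-\pi_{m+1-j},\qquad\mu_j=\pi_{m+1-j}+t_j\sigma_j,\qquad1\le j\le m.
$$
The measure $\mu_j$ is a convex combination of $\mu_0,\pi_m,\dots,\pi_{m+1-j}$. Thus $\|\sigma_j\|_*\le2\epsilon_{m+1-j}$. Applying the fundamental theorem of calculus successively in $t_1,\dots,t_m$ gives
$$
u(\mu_0)=\int_{[0,1]^m}\Big(\sum_{j=0}^{m-1}u^{(j)}(\pi_{m-j})[\sigma_1,\dots,\sigma_j]+u^{(m)}(\mu_m)[\sigma_1,\dots,\sigma_m]\Big)dt.
$$
By (6.1), the last term has norm at most $K_0(2m/r_0)^m\epsilon_1\cdots\epsilon_m$.

Consider the term of order $j<m$, and write $\pi=\pi_{m-j}$. All $\sigma_i$ have mass zero and are supported in one finite set, so $\sigma_i=\sum_x\sigma_i(\{x\})(\delta_x-\pi)$. After integration in $t$, this term is a finite linear combination of derivatives
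$$
u^{(j)}(\pi)[\delta_{x_1}-\pi,\dots,\delta_{x_j}-\pi],
$$
with coefficients independent of the problem. Each such derivative is a limit, as $h\downarrow0$, of forward difference quotients of $u$ at the measures
$$\pi+h\sum_{i\in J}(\delta_{x_i}-\pi),\qquad J\subset\{1,\dots,j\}.$$
For small $h$ these measures belong to $\mathcal Q_m$. By (6.1), the convergence is uniform over $\mathcal P$.

Letting $h\to0$ and then $\|\rho-\mu_0\|_*\to0$, we obtain
$$
e(m,\infty)\le K_0(2m/r_0)^m\,\epsilon_1\cdots\epsilon_m.
$$
This is at most $(2m)^{Cm}e^{-\Sigma_m}$ in general. For $N=1$ it is at most $(2m)^{Cm}e^{-\tau_1m(m+1)}$, and $\tau_1m(m+1)=2\Sigma_m$. ∎

### 6.5. Proof of Theorem 5

The error estimate in Appendix 6.3 uses only the conclusion of Lemma 1, and $\mathcal M_{q,k}$ is linear in the map to which it is applied. The Galerkin solution operators obey the same bounds as $S$, so Lemma 1 holds for each $u^\alpha$. After decreasing $r_0$ to at most $r_1$, the estimate therefore applies to $\Delta^{\rm det}u^\alpha$ with an extra factor $C2^{-r\cdot\alpha}$.

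For $l\ge0$, let $\mathcal M^{(l)}=\mathcal M_{q,q^N}$, where $q\ge q_0$ is the least integer with $e^{-\tau_*q^{N+1}/4}\le2^{-l}$. Its subproblems have at most $C(1+l)^{N/(N+1)}$ nodes each, and at most $\exp(C(1+l)^{N/(N+1)})$ nodes in total. For a level $\ell>0$, we use the approximation
$$
\sum_{(r+\gamma)\cdot\alpha\le\ell}\mathcal M^{(\ell-(r+\gamma)\cdot\alpha)}\big(\Delta^{\rm det}u^\alpha\big).
$$

The counting follows [5, 10]. Put $\vartheta=1/(1+s)$. Then
$$
Z(\ell):=\sum_{(r+\gamma)\cdot\alpha\le\ell}2^{\gamma\cdot\alpha}\le C2^{\vartheta\ell}(1+\ell)^{z-1}.
$$
Indeed, $\vartheta(r_i+\gamma_i)-\gamma_i$ is zero for $z$ indices and positive for the others. In each shell $l<(r+\gamma)\cdot\alpha\le l+1$, the former contribute $O((1+l)^{z-1})$ choices and the latter contribute convergent geometric series.

By Assumption 2, $u(\rho)=\sum_\alpha\Delta^{\rm det}u^\alpha(\rho)$. Summing the quadrature errors and the omitted terms gives
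$$
\text{Error}\le C2^{-\ell}Z(\ell)+C\sum_{l\ge0}2^{-\ell-l}Z(\ell+l+1)\le C2^{(\vartheta-1)\ell}(1+\ell)^{z-1}.
$$
Since $N/(N+1)<1$, we also have
$$
\text{Work}\le C\sum_{0\le l\le\ell}e^{C(2+l)^{N/(N+1)}}Z(\ell-l)\le C2^{\vartheta\ell}(1+\ell)^{z-1}.
$$
Choose $\ell$ so that the last expression equals $W$. Then $\ell\asymp\log W$, and $(1-\vartheta)/\vartheta=s$ gives the stated bounds. ∎
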